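# The Oracle Property in Cox's Proportional Hazards Model without Moment Conditions

Claude

*Autonomous unpublished manuscript*

## Summary

Existing oracle theorems for penalised Cox regression restrict the tails of the covariates. We dispense with moment conditions, on relevant and irrelevant covariates alike, by applying the adaptive Lasso to a truncated partial likelihood. In a fixed model, the estimator is computed by convex optimisation and has the oracle property whenever the regression parameter is identifiable. For a growing number $d$ of covariates, we assume a small-ball form of identifiability and a known bound $k$ on the number of relevant ones. The weights then come from a new pilot estimator, which requires a search over subsets. If the relevant part of the model is fixed, the oracle property holds provided that $k\log(nd)=o(n)$. If $k^2\log(nd)=o(n)$, the pilot selects exactly when the nonzero coefficients exceed a constant multiple of $\{\log(nd)/n\}^{1/2}$. For $d\ge n$ this order cannot be improved, even with independent binary covariates. Finally, every moment condition weaker than finite variance admits an identifiable model in which no maximiser of the ordinary partial likelihood with a monotone penalty is root-$n$ consistent.

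*Some key words*: Adaptive Lasso; Heavy tails; Oracle property; Proportional hazards model; Small-ball condition; Variable selection.

## 1. Introduction

The model of Cox (1972) relates a survival time to $d$ covariates $z(t)$ through the hazard

$$h(t\mid z)=h_0(t)\exp\{\beta_0^{\mathrm T}z(t)\},\tag{1}$$

with $h_0$ unknown. Suppose that only $q$ entries of $\beta_0$ are nonzero. An estimator has the oracle property if it finds these entries with probability tending to one and estimates them with the normal limit of the true submodel. For fixed $d$, Fan & Li (2002) established this property for a nonconvex penalty. Zhang & Lu (2007) established it for the adaptive Lasso, a convex method studied in linear regression by Zou (2006).

Later work has let $d$ grow. Bradic et al. (2011) allow nonpolynomial dimension under exponential moment conditions, with asymptotic normality for $q^3=o(n)$. Huang et al. (2013) analyse the Lasso with bounded covariates. Fan et al. (2021) obtain a strong oracle property for signals of order $(\log d/n)^{1/2}$, when $n\gtrsim q^2\log d$ and the covariates are bounded. Nishiyama (2026) treats fixed $q$, again with bounded covariates. In fixed dimension, Arjas & Haara (1988) and Hjort & Pollard (1993) weakened the classical conditions for the unpenalised estimator. Heavy-tailed designs have received more attention in linear models, where some moments are still assumed (Lecué & Mendelson, 2017; Voltarelli & Oliveira, 2026).

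Our purpose is to prove the oracle property with no moment condition on any covariate. We know of no earlier theorem of this kind for model (1). Under a small-ball condition and a known sparsity bound, Theorems 1 and 2 reach the signal strength of Fan et al. (2021) for covariates that need not have a mean. When the relevant part of the model is fixed, they allow $\log d=o(n)$. When $q$ grows, normality also needs a bound in probability on the length of the relevant covariate vector. The cost is computational, since the pilot estimator searches over subsets.

For a fixed model no search is needed. Theorem 3 gives the conclusion of Zhang & Lu (2007, Theorem 2), over the same range of tuning parameters, under identifiability alone. Theorem 4 explains why the likelihood has to be modified: below two moments, no monotone penalty makes the maximiser of the ordinary partial likelihood root-$n$ consistent in every identifiable model.

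## 2. Partial Likelihood and Comparable Pairs

We observe $n$ independent and identically distributed subjects, whose common law may depend on $n$. Subject $i$ has follow-up time $\tilde T_i$, failure indicator $\delta_i$ and a predictable covariate process $z_i(t)$. Put $Y_i(t)=1\{\tilde T_i\ge t\}$ and $N_i(t)=\delta_i1\{\tilde T_i\le t\}$. Model (1) means that $N_i$ has intensity $Y_i(t)h_0(t)\exp\{\beta_0^{\mathrm T}z_i(t)\}$ on $(0,\infty)$. This covers conditionally independent censoring, and follow-up need not be bounded.

Let $S$ be the support of $\beta_0$, with $q=|S|\ge1$, and let $\beta_{\min}=\min_{j\in S}|\beta_{0j}|$. A set used as a subscript denotes a subvector or principal submatrix. Vectors in $\mathbb R^A$ are padded with zeros when necessary, and $\|\cdot\|$ is the Euclidean or operator norm. We say that *the relevant part of the model is fixed* if $h_0$, $\beta_{0S}$ and the law of $(\tilde T,\delta,z_S)$ do not depend on $n$.

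The log partial likelihood is

$$l_n(\beta)=\sum_{i=1}^n\int_0^\infty Y_i(t)\Big[\beta^{\mathrm T}z_i(t)-\log\sum_{i'=1}^nY_{i'}(t)\exp\{\beta^{\mathrm T}z_{i'}(t)\}\Big]dN_i(t).\tag{2}$$

Zhang & Lu (2007) maximise $l_n(\beta)-n\lambda\sum_j|\beta_j|/|\tilde\beta_j|$, where $\tilde\beta$ maximises $l_n$. They assume the conditions of Andersen & Gill (1982), together with $n^{1/2}\lambda\to0$ and $n\lambda\to\infty$. Their limiting covariance is $I_1^{-1}$, the inverse information of the true submodel.

Without moments the information can be infinite, so we define its inverse $\Sigma$ by

$$I(v)=\int_0^\infty\inf_aE\big[Y(t)e^{\beta_0^{\mathrm T}z(t)}\{v^{\mathrm T}z(t)-a\}^2\big]h_0(t)\,dt,\qquad u^{\mathrm T}\Sigma u=\sup_{v\in\mathbb R^S}\{2u^{\mathrm T}v-I(v)\}.\tag{3}$$

Lemma A1 shows that this defines a matrix under our assumptions. It equals $I_1^{-1}$ whenever $I_1$ is finite, and is otherwise singular.

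We shall also use the partial likelihood of two subjects, the smallest case of the mini-batch likelihoods of Zeng et al. (2024). Call subjects 1 and 2 *comparable* if one of them is seen to fail at $T^*=\min(\tilde T_1,\tilde T_2)$. In that case put

$$\Delta=z_1(T^*)-z_2(T^*),\qquad y=1\{\text{subject 1 fails at }T^*\},\qquad\Gamma_A=\max_{i=1,2}\|z_{iA}(T^*)\|.$$

Otherwise put $\Delta=0$, $y=1/2$ and $\Gamma_A=0$. Let $\sigma(t)=1/(1+e^{-t})$. For bounded measurable $f$, the integrals

$$\int f(z_1-z_2)Y_1Y_2\,dN_1,\qquad\int f(z_1-z_2)\,\sigma\{\beta_0^{\mathrm T}(z_1-z_2)\}Y_1Y_2\,d(N_1+N_2)$$

have the same compensator. Hence

$$E(y\mid\Delta)=\sigma(\beta_0^{\mathrm T}\Delta).\tag{4}$$

## 3. Truncated Adaptive Lasso Estimation

### 3·1. The estimator

For a set $A$ of covariates and a level $M$, let $l_A^M$ be the function on $\mathbb R^A$ obtained from (2) on replacing each $Y_i(t)$ by

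$$Y_i^M(t)=Y_i(t)1\{\|z_{iA}(t)\|\le M\}.$$

Downweighting extreme covariates is familiar from robust Cox regression (Bednarski, 1993; Sasieni, 1993). Given a pilot estimator $\tilde\beta$, our estimator $\hat\beta$ solves

$$\max_{\beta\in\mathbb R^A}\Big\{l_A^M(\beta)-n\lambda\sum_{j\in A}|\beta_j|/|\tilde\beta_j|\Big\}.\tag{5}$$

An infinite weight forces the coefficient to zero. Both $M$ and $\lambda$ are nonrandom and may depend on $n$.

For fixed $d$ we take $A=\{1,\ldots,d\}$ and let $\tilde\beta$ maximise $l_A^M$. For large $d$ we choose an integer $k\ge q$, write $x=\log(nd)$, and use the following pilot.

*Step 1.* Form two disjoint groups, each of $\nu=\lfloor n/4\rfloor$ disjoint pairs of subjects.

*Step 2.* Among vectors with at most $k$ nonzero entries, let $\bar\beta$ minimise the sum of $\{y-\sigma(\beta^{\mathrm T}\Delta)\}^2$ over the first group, to within 1.

*Step 3.* Let $(\Delta_l,y_l)$, $l=1,\ldots,\nu$, be the second group, and let $\mu(\beta)\in\mathbb R^\nu$ have entries $\sigma(\beta^{\mathrm T}\Delta_l)$. Put $\theta=C_0kx$, where $C_0\ge1$ is an absolute constant fixed in Appendix 1, and

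$$\mathcal K=\{\beta:\ \beta\text{ has at most }k\text{ nonzero entries},\ \|\mu(\beta)-\mu(\bar\beta)\|^2\le\theta\}.$$

*Step 4.* For each $j$, choose $(a,g)\in\mathbb R\times\mathbb R^\nu$ to minimise, to within $1/n$,

$$\sup_{\beta\in\mathcal K}|\beta_j-a-g^{\mathrm T}\mu(\beta)|+x^{1/2}\|g\|.\tag{6}$$

This choice must not use $y_1,\ldots,y_\nu$. Let $b_j\le\infty$ be the value attained, and put $\check\beta_j=a+\sum_lg_ly_l$.

*Step 5.* Set $\tilde\beta_j=\operatorname{sign}(\check\beta_j)(|\check\beta_j|-b_j)_+$ and $A=\{j:\tilde\beta_j\ne0\}$.

Step 4 is minimax affine estimation in the sense of Donoho (1994) and Juditsky & Nemirovski (2009). Linear corrections to a preliminary fit are also used by Zhang & Zhang (2014) and Hirshberg & Wager (2021). What has to be shown here is that (6) can be made small, although $\mu$ is nonlinear and the $\Delta_l$ may be arbitrarily large.

### 3·2. Theoretical properties

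The following small-ball condition, in the sense of Mendelson (2015), replaces the usual eigenvalue and tail assumptions.

*Condition 1.* There is a constant $\kappa\in(0,1]$ such that, for every $v$ with at most $2k^2$ nonzero entries,

$$\Pr\big(|\beta_0^{\mathrm T}\Delta|\le1/\kappa,\ |v^{\mathrm T}\Delta|\ge\kappa\|v_S\|\big)\ge\kappa .$$

For each $v$, the condition concerns only a fraction $\kappa$ of the pairs. As only $v_S$ is normalised, irrelevant covariates may be exactly collinear with each other.

For example, suppose that the covariates are time-independent, the relevant part of the model is fixed and $\Pr(\delta=1)>0$. If the variables $v^{\mathrm T}z$, $\|v\|=1$, have uniformly bounded densities, then Condition 1 holds for every $k$. Indeed, pairs are comparable with a fixed positive probability, while the probability that a comparable pair violates either inequality tends to zero with $\kappa$, uniformly in $v$ and $n$. This covers independent standard Cauchy covariates. It also covers the sum of an arbitrary random vector and an independent standard normal one.

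Write $\rho_n=(x/n)^{1/2}+kx/n$. We first give the rate of the pilot.

**THEOREM 1.** *Assume Condition 1 and $q\le k$. There are positive constants $c$ and $C$, depending only on $\kappa$, such that if $kx\le cn$ then, with probability at least $1-4/n$, the pilot of Steps 1–5 satisfies*

$$\tilde\beta_j=0\quad(j\notin S),\qquad\max_{j\in S}|\tilde\beta_j-\beta_{0j}|\le C\rho_n .$$

When $k^2x\le n$, the rate is $\{\log(nd)/n\}^{1/2}$. The oracle property comes next. Let $\hat H$ be the $S\times S$ block of $-\nabla^2l_A^M(\hat\beta)$.

**THEOREM 2.** *Assume Condition 1, $q\le k$ and $kx=o(n)$, and use the pilot of Steps 1–5. Suppose that $\beta_{\min}\ge C'\rho_n$, where $C'$ is a sufficiently large constant depending only on $\kappa$, and that*

$$\Pr(\Gamma_S>M)\to0,\qquad qM^4=o(n),\qquad(nq)^{1/2}\lambda=o(\beta_{\min}).\tag{7}$$

*Then, with probability tending to one, (5) has a unique solution, and the following hold.*

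(i) *(Selection)* $\Pr(\hat\beta\text{ has support }S)\to1$.

(ii) *(Asymptotic normality) We have $\|\hat H^{-1}\|=O_p(1/n)$ and, for any nonrandom nonzero $u_n\in\mathbb R^S$,*

$$\frac{u_n^{\mathrm T}(\hat\beta_S-\beta_{0S})}{(u_n^{\mathrm T}\hat H^{-1}u_n)^{1/2}}\to N(0,1)\quad\text{in distribution}.$$

(iii) *(Oracle covariance) If the relevant part of the model is fixed and $M\to\infty$, then $n^{1/2}(\hat\beta_S-\beta_{0S})\to N(0,\Sigma)$ in distribution.*

When the relevant part is fixed, the condition on $\beta_{\min}$ is automatic. Moreover (7) then holds with $M=n^{1/5}$ and $n^{1/2}\lambda\to0$, however heavy the tails. If no bound on $q$ is known, $k$ may tend to infinity arbitrarily slowly. What remains is Condition 1 and $\log d=o(n)$.

For growing $q$, a level $M$ satisfying (7) exists if $\Gamma_S=O_p(q^{1/2})$ and $q^3=o(n)$. For independent Cauchy covariates $\Gamma_S=O_p(q)$, so $q^5=o(n)$ suffices.

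In Theorem 2 the irrelevant covariates are removed by their infinite weights, and $\lambda=0$ is allowed. In a fixed model the $L_1$ penalty itself does the selection, and two convex problems suffice.

Call the model *identifiable* if $\Pr(v^{\mathrm T}\Delta\ne0)>0$ for every $v\ne0$. If this fails for some $v$, then for $h_0$-almost every $t$ the variable $v^{\mathrm T}z(t)$ equals a constant $a(t)$ on $\{Y(t)=1\}$. The pairs $(\beta_0,h_0)$ and $(\beta_0+v,h_0e^{-a})$ then give the same intensity, so the condition is necessary for consistent estimation.

**THEOREM 3.** *Let the model be identifiable and not depend on $n$. Suppose that $n^{1/2}\lambda\to0$ and $n\lambda\to\infty$. Take $A=\{1,\ldots,d\}$ and $M=(n\lambda)^{1/2}$, and let $\tilde\beta$ maximise $l_A^M$. Then all the conclusions of Theorem 2 hold. If $Y(t)\|z(t)\|$ is bounded for all $t$ by one square-integrable random variable, they also hold with $M=\infty$, that is, for the estimator of Zhang & Lu (2007).*

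Theorems 1–3 are proved in Appendix 1.

## 4. Lower Bounds

### 4·1. The untruncated partial likelihood

The second moment in the last sentence of Theorem 3 cannot be replaced by any weaker moment condition, even if the penalty is changed.

**THEOREM 4.** *Let $\varphi\ge0$ be nondecreasing, with $\varphi(t)=o(t^2)$ as $t\to\infty$. There is a fixed identifiable model with $d=q=4$, time-independent covariates and $E\varphi(\|z\|)<\infty$, and there are sequences $n_r\to\infty$ and $a_r\to\infty$, with the following property. Let $P_n(\beta)$ be any function of $|\beta_1|,\ldots,|\beta_4|$ that is nondecreasing in each argument; it may depend on the data. If $\hat\beta_n$ maximises $l_n-P_n$ and $P_n(\hat\beta_n)$ is finite, then*

$$\liminf_{r\to\infty}\Pr\big(n_r^{1/2}\|\hat\beta_{n_r}-\beta_0\|>a_r\big)\ge0.03 .$$

This applies, with any tuning rule, to the Lasso, the adaptive Lasso, the elastic net, best-subset selection and global maximisers under folded-concave penalties. It also applies to the unpenalised estimator. In the same model, the truncated estimator is root-$n$ consistent by Theorem 3.

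### 4·2. Signal strength and dimension

The next bound is a standard application of Fano's inequality.

**PROPOSITION 1.** *Let the covariates be $d>q$ independent random signs, with $h_0=1$ and no censoring, and let $0<b\le q^{-1/2}$. Every $\beta_0$ with $q$ entries equal to $b$ and the others zero satisfies Condition 1 with $\kappa=1/20$. For any selection rule there is such a $\beta_0$ whose support is recovered with probability at most $(nb^2+\log2)/\log(d-q+1)$.*

Thus the signal strength in Theorems 1 and 2 has the optimal order when $d\ge n$ and $k^2x=o(n)$. Taking $q=1$ shows that $\log d=o(n)$ is necessary if every fixed coefficient is to be found. Theorem 4 and Proposition 1 are proved in Appendix 2.

## 5. Discussion

The pilot of Steps 1–5 examines up to $d^k$ supports, and we have not optimised its constants. It shows what is statistically possible, whereas the method of Fan et al. (2021) for bounded covariates is computationally efficient. We do not know whether Theorem 1 can be attained in time polynomial in $n$, $d$ and $k$.

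Marginal screening cannot replace the search. Let $X_1,X_2,X_3$ be independent with characteristic function $\exp\{-|t|-(2i/\pi)t\log|t|\}$, and let $\varepsilon$ be an independent random sign. Put $\beta_0=(1,1,1)^{\mathrm T}$ and

$$z_j=\varepsilon\{3X_j-X_1-X_2-X_3+(4/\pi)\log2\}.$$

The expression in braces has a symmetric Cauchy law, while $\beta_0^{\mathrm T}z=(12/\pi)\varepsilon\log2$. Without censoring the model is identifiable, yet each covariate is independent of the survival time. That Cauchy variables can have a nonzero constant sum is known; see Puccetti et al. (2019).

We also leave open whether the term $kx/n$ is needed for selection, and whether the restriction on $q$ in (7) can be relaxed.

## Appendix 1

### *Proofs of Theorems 1–3*

*Proof of Theorem 1.* (a) We first show that $\beta_0\in\mathcal K$ with high probability.

We use the following case of Györfi et al. (2002, Theorem 11.4). Take $\nu$ independent copies of $(\Delta,y)$, with $y\in[0,1]$ and regression function $f_0$, and a class $\mathcal F$ of $[0,1]$-valued functions. Let $\mathcal N$ be the largest empirical $L_1$ covering number of $\mathcal F$ at radius $1/(40\nu)$. For $\alpha>0$, with probability at least $1-14\mathcal N\exp(-\nu\alpha/2568)$, every $f\in\mathcal F$ satisfies

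$$E(f-f_0)^2\le\frac2\nu\sum\big[\{y-f(\Delta)\}^2-\{y-f_0(\Delta)\}^2\big]+\alpha+\frac1\nu .$$

Let $\mathcal F$ consist of the functions $\sigma(\beta^{\mathrm T}\Delta)$ with at most $k$ nonzero coefficients. It is a union of at most $d^k$ classes whose subgraphs have Vapnik–Chervonenkis dimension $O(k)$. Hence $\log\mathcal N=O(kx)$ (Györfi et al., 2002, Theorems 9.4 and 9.5).

It follows that, with probability at least $1-1/n$, the conditional mean of $Z=\|\mu(\bar\beta)-\mu(\beta_0)\|^2$ given the first group is at most $C_1kx$, for an absolute constant $C_1$. Given the first group, $Z$ is a sum of independent variables in $[0,1]$, so $Ee^Z\le\exp(2EZ)$. With $C_0=2C_1+1$, Markov's inequality gives $\Pr(\beta_0\notin\mathcal K)\le2/n$.

(b) Next we show that $b_j$ bounds the error of $\check\beta_j$.

Condition on the first group and on $\Delta_1,\ldots,\Delta_\nu$. The vectors $g$ of Step 4 are then fixed. By (4) and Hoeffding's inequality, $|\sum_lg_l\{y_l-\mu_l(\beta_0)\}|$ exceeds $x^{1/2}\|g\|$ with probability at most $2e^{-2x}$. A union bound and (a) show that, with probability at least $1-3/n$, we have $\beta_0\in\mathcal K$ and $|\check\beta_j-\beta_{0j}|\le b_j$ for all $j$. On this event $\tilde\beta_j=0$ for $j\notin S$, and $|\tilde\beta_j-\beta_{0j}|\le2b_j$ for $j\in S$. It remains to bound $b_j$ for $j\in S$.

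(c) We transfer Condition 1 to the sample.

Let $c_1>0$ be small, depending only on $\kappa$, and put $s=\min(k,\lfloor c_1\nu/\theta\rfloor)$. The constant $c$ in the theorem is chosen so that $s\ge1$. Let $\mathcal I=\{l:|\beta_0^{\mathrm T}\Delta_l|\le1/\kappa\}$.

Consider the sets $\{|\beta_0^{\mathrm T}\Delta|\le1/\kappa,\ |v^{\mathrm T}\Delta|\ge a\}$, where $a\ge0$ and $v$ has at most $2ks$ nonzero entries. Their shatter coefficient $\mathcal S$ on $\nu$ points is at most $d^{2ks}(\nu+1)^{4ks+2}$. Thus $\log\mathcal S=O(ksx)$, and $ksx\le c_1\nu$. The Vapnik–Chervonenkis inequality bounds the probability of a uniform deviation above $\kappa/2$ by $8\mathcal S\exp(-\nu\kappa^2/128)$ (Devroye et al., 1996, Theorem 12.5). For small $c_1$ this is at most $1/n$. Outside that event, every such $v$ satisfies

$$\#\{l\in\mathcal I:|v^{\mathrm T}\Delta_l|\ge\kappa\|v_S\|\}\ge\kappa\nu/2.\tag{A1}$$

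For the rest of the proof, fix $j\in S$ and fix data for which (A1) holds and $\beta_0\in\mathcal K$.

(d) We linearise averages of $s$ points of $\mathcal K$.

For $\beta\in\mathcal K$, put $f(\beta)=\mu(\beta)-\mu(\beta_0)$ and $t_l(\beta)=(\beta-\beta_0)^{\mathrm T}\Delta_l$. Then $\|f(\beta)\|^2\le4\theta$. Let $c_2=\sigma'(1+1/\kappa)$ and $w_l=\sigma'(\beta_0^{\mathrm T}\Delta_l)$. For $l\in\mathcal I$ we have $w_l\ge c_2$ and, since $\sigma$ is increasing, $|f_l|\ge c_2\min(|t_l|,1)$. Hence at most $4\theta/c_2^2$ indices in $\mathcal I$ have $|t_l|>1$. For the other indices in $\mathcal I$,

$$|f_l-w_lt_l|\le t_l^2\le f_l^2/c_2^2.\tag{A2}$$

Take any $\beta^1,\ldots,\beta^s,\gamma^1,\ldots,\gamma^s\in\mathcal K$, and put

$$v=\frac1s\sum_{i=1}^s(\beta^i-\gamma^i),\qquad D=\frac1s\sum_{i=1}^s\{f(\beta^i)-f(\gamma^i)\}.$$

The vector $v$ has at most $2ks$ nonzero entries. From the indices counted in (A1), delete those with $|t_l|>1$ at any of these $2s$ points. If $c_1\le\kappa c_2^2/32$, this deletes at most $8s\theta/c_2^2\le\kappa\nu/4$ indices. By (A2), each remaining index satisfies

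$$c_2\kappa|v_j|\le w_l|v^{\mathrm T}\Delta_l|\le|D_l|+\frac1{c_2^2s}\sum_{i=1}^s\{f_l(\beta^i)^2+f_l(\gamma^i)^2\}.$$

Summing over these indices gives $c_2\kappa^2\nu|v_j|/4\le\nu^{1/2}\|D\|+8\theta/c_2^2$. Thus, for a constant $L$ depending only on $\kappa$,

$$|v_j|\le L\nu^{-1/2}\|D\|+L\theta/\nu.\tag{A3}$$

(e) We pass to the convex hull by Maurey's sampling argument (Pisier, 1981), and then dualise.

Let $\mathcal D$ be the convex hull of the points $(\beta_j-\gamma_j,\ \mu(\beta)-\mu(\gamma))$, $\beta,\gamma\in\mathcal K$. Any $(\zeta,F)\in\mathcal D$ is the mean of such a point under a finitely supported law for $(\beta,\gamma)$. Draw $(\beta^i,\gamma^i)$, $i=1,\ldots,s$, independently from that law. Then $Ev_j=\zeta$, $ED=F$ and $E\|D-F\|^2\le4\theta/s$, because $\|\mu(\beta)-\mu(\gamma)\|^2\le4\theta$ on $\mathcal K$. Taking expectations in (A3),

$$|\zeta|\le L\nu^{-1/2}\|F\|+\epsilon,\qquad\epsilon=2L\{\theta/(s\nu)\}^{1/2}+L\theta/\nu .$$

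In particular $\mathcal D$ is bounded, and on its closure

$$\max_{(\zeta,F)}\ \min_{\|g\|\le L\nu^{-1/2}}(\zeta-g^{\mathrm T}F)\le\epsilon .$$

By the minimax theorem, a single $g$ with $\|g\|\le L\nu^{-1/2}$ satisfies $\zeta-g^{\mathrm T}F\le\epsilon$ throughout $\mathcal D$. For this $g$, the oscillation of $\beta_j-g^{\mathrm T}\mu(\beta)$ over $\mathcal K$ is at most $\epsilon$. Hence

$$b_j\le\epsilon+L(x/\nu)^{1/2}+1/n.$$

If $s=k$, then $\theta/(s\nu)=C_0x/\nu$. Otherwise $s\ge c_1\nu/(2\theta)$, and $\theta/(s\nu)\le2\theta^2/(c_1\nu^2)$. In both cases $2b_j\le C\rho_n$. The exceptional events have total probability at most $4/n$. ∎

For the next two lemmas, let $A\supseteq S$ be a nonrandom set of size $p$, and write $z$ for $z_A$. Put

$$r_i(t)=Y_i^M(t)\exp\{\beta_0^{\mathrm T}z_i(t)\},\qquad U=\nabla l_A^M(\beta_0),\qquad H(\beta)=-\nabla^2l_A^M(\beta).$$

Since the truncation is predictable, $\int Y_i^MdN_i$ has intensity $r_ih_0$. Thus $U$ is the terminal value of a martingale whose jumps have length at most $2M$. Its predictable variation is $nV$, where

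$$v^{\mathrm T}Vv=\frac1n\int_0^\infty\min_a\sum_{i=1}^nr_i(t)\{v^{\mathrm T}z_i(t)-a\}^2h_0(t)\,dt.\tag{A4}$$

The matrix $H(\beta)$ is a sum, over at most $n$ failures, of weighted covariance matrices with trace at most $M^2$. The compensator of $H(\beta_0)$ is also $nV$. Let $J=EV$, so that $\operatorname{var}(U)=nJ$.

**LEMMA A1.** *For $n\ge2$ and $v\in\mathbb R^A$,*

$$v^{\mathrm T}Jv\ge\tfrac13E\big[\sigma'(\beta_0^{\mathrm T}\Delta)(v^{\mathrm T}\Delta)^21\{\Gamma_A\le M\}\big].\tag{A5}$$

*Suppose also that the model for $(\tilde T,\delta,z_A)$ is fixed, that the right side of (A5) is positive definite at some finite level, and that $M\to\infty$. Then $J_S^{-1}\to\Sigma$.*

*Proof.* Split the subjects into $\lfloor n/2\rfloor\ge n/3$ pairs, and minimise over $a$ separately within each pair in (A4). One pair contributes

$$\int\frac{r_1r_2}{r_1+r_2}\{v^{\mathrm T}(z_1-z_2)\}^2h_0\,dt.$$

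When $r_1r_2>0$, we have $r_1r_2/(r_1+r_2)^2=\sigma'\{\beta_0^{\mathrm T}(z_1-z_2)\}$, and $(r_1+r_2)h_0$ is the intensity of a failure in the pair. The mean of the integral is therefore the expectation in (A5).

For the second claim, let $V^K$ and $I^K$ denote (A4) and the form $I$ in (3) with truncation at level $K$. Both increase with $K$. Inserting the population minimiser $a$ in (A4) shows that $EV^K\le I^K$. In particular $I^K$ is positive definite for large $K$, by (A5).

The function $E\{Y(t)e^{\beta_0^{\mathrm T}z(t)}\}$ integrates to $\Pr(\delta=1)$ against $h_0$, so it is finite for $h_0$-almost every $t$. For such $t$ and fixed $K$, the strong law shows that the integrand of $v^{\mathrm T}V^Kv$ converges to that of $v^{\mathrm T}I^Kv$. Together with $EV^K\le I^K$, the lemmas of Fatou and Scheffé give

$$V^K\to I^K\quad\text{in }L_1.\tag{A6}$$

For large $n$ we have $EV^K\le J\le I^M$. Hence $J_S^{-1}$ converges to the decreasing limit of $(I_S^K)^{-1}$.

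To identify this limit, use the identity $\inf_aE\{r(X-a)^2\}=E\{rr'(X-X')^2\}/(2Er)$, where $(r',X')$ is an independent copy of $(r,X)$. By monotone convergence, $v^{\mathrm T}I^Kv$ increases to $I(v)$. Now

$$u^{\mathrm T}(I_S^K)^{-1}u=\max_{v\in\mathbb R^S}(2u^{\mathrm T}v-v^{\mathrm T}I^Kv).$$

These functions of $v$ are continuous and decrease in $K$, and their maximisers lie in one compact set. The maxima therefore converge to the supremum in (3). ∎

**LEMMA A2.** *Suppose that $pM^4=o(n)$ and that the eigenvalues of $J$ are at least a constant $c>0$. Let $B$ be nonrandom with $S\subseteq B\subseteq A$, and let $\tau\in\mathbb R^B$ be nonnegative random weights with $n^{1/2}\lambda\|\tau\|=o_p(1)$. With probability tending to one, $l_A^M(\beta)-n\lambda\sum_j\tau_j|\beta_j|$ has a unique maximiser $\beta_0+v$ on $\mathbb R^B$, and*

$$\|(nJ_B)^{1/2}v_B-(nJ_B)^{-1/2}U_B\|=o_p(1).\tag{A7}$$

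*Uniformly over $\beta$ between $\beta_0$ and $\beta_0+v$,*

$$\|(nJ)^{-1/2}\{H(\beta)-nJ\}(nJ)^{-1/2}\|=o_p(p^{-1/2}).\tag{A8}$$

*For nonrandom unit vectors $e_n$, the variable $e_n^{\mathrm T}(nJ_B)^{-1/2}U_B$ converges in distribution to $N(0,1)$.*

*Proof.* Let $\xi_i=\int r_ih_0\,dt$. This is the total compensator of a process with at most one jump, so $E\xi_i^2\le2$. Deleting subject $i$ lowers $nV$ by a positive semidefinite matrix of trace at most $4M^2\xi_i$. The Efron–Stein inequality, applied to each entry, gives $E\|V-J\|_F^2\le32M^4/n$ in the Frobenius norm. The martingale isometry gives $E\|H(\beta_0)/n-V\|_F^2\le M^4/n$. Hence

$$\|V-J\|+\|H(\beta_0)/n-J\|=o_p(p^{-1/2}).\tag{A9}$$

Also $cp\le\operatorname{tr}J\le M^2$, so that

$$Mp\,n^{-1/2}\to0.\tag{A10}$$

The rest of the proof uses the assumption $pM^4=o(n)$ only through (A9) and (A10).

Moving from $\beta_0$ to $\beta_0+v$ changes each normalised risk weight by a factor between $e^{-2M\|v\|}$ and $e^{2M\|v\|}$. As in Huang et al. (2013), it follows that

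$$e^{-2M\|v\|}H(\beta_0)\le H(\beta_0+v)\le e^{2M\|v\|}H(\beta_0).$$

Thus $l_A^M$ is strictly concave with probability tending to one. By (A9) and (A10), the bound (A8) holds uniformly on the ellipsoid $nv^{\mathrm T}Jv\le L^2p$, for each fixed $L$.

On the boundary of this ellipsoid in $\mathbb R^B$, the criterion exceeds its value at $\beta_0$ by at most

$$Lp^{1/2}\|(nJ_B)^{-1/2}U_B\|-\{1/2+o_p(1)\}L^2p+o_p(p^{1/2}).$$

Since $E\|(nJ_B)^{-1/2}U_B\|^2\le p$, this is negative with probability arbitrarily near one when $L$ and $n$ are large. By concavity the maximiser then lies inside the ellipsoid. It satisfies $\|U_B-\bar H_Bv_B\|\le n\lambda\|\tau\|$, where $\bar H=\int_0^1H(\beta_0+tv)\,dt$. Multiplying the vector on the left by $(nJ_B)^{-1/2}$ and using (A8) gives (A7).

Finally, $e_n^{\mathrm T}(nJ_B)^{-1/2}U_B$ is the terminal value of a martingale whose jumps are $O(Mn^{-1/2})=o(1)$. Its predictable variation tends to 1 in probability, by (A9). The martingale central limit theorem applies (Andersen et al., 1993, Theorem II.5.1). ∎

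*Proof of Theorem 2.* Apply the lemmas with $A=B=S$. By Condition 1, (7) and (A5), the eigenvalues of $J$ are eventually at least $c=\kappa^3\sigma'(1/\kappa)/6$.

Take $C'\ge2C$. On the event of Theorem 1, the pilot has support $S$, and the weights $\tau_j=1/|\tilde\beta_j|$ satisfy $\|\tau\|\le2q^{1/2}/\beta_{\min}$. By (7), $\hat\beta$ therefore equals the maximiser in Lemma A2 with probability tending to one. Taking $e_n$ proportional to $J^{-1/2}u_n$ and using (A7) and (A8) proves (ii). Part (iii) follows from (A7), Lemma A1 and the Cramér–Wold device.

For (i), we must check that no coordinate in $S$ is shrunk to zero. By (A7), $\hat\beta_j-\beta_{0j}=W_j+o_p(n^{-1/2})$ uniformly in $j\in S$, where $W=(nJ)^{-1}U$.

For a martingale with jumps bounded by $K$, the probability that it exceeds $a$ in absolute value while its predictable variation is at most $b$ is at most $2\exp[-a^2/\{2(aK+b)\}]$ (van de Geer, 1995, Lemma 2.1). For $W_j$ we may take $K=2M/(cn)$. We may also take $b=2/(cn)$ on the event $V\le2J$, whose probability tends to one.

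Put $a=4\{\log n/(cn)\}^{1/2}$. Since $Ma\to0$, the bound is eventually at most $2n^{-2}$. As $q\le n$, it follows that

$$\max_{j\in S}|\hat\beta_j-\beta_{0j}|\le5\{\log n/(cn)\}^{1/2}$$

with probability tending to one. This is less than $\beta_{\min}$ if $C'>5c^{-1/2}$. ∎

*Proof of Theorem 3.* Here $M\to\infty$ and $M^4=n^2\lambda^2=o(n)$. The null spaces of the quadratic forms on the right of (A5) decrease with the level. By identifiability their intersection is $\{0\}$, so one of the forms is positive definite. Both lemmas therefore apply.

Lemma A2 with $B=A$ and $\tau=0$ gives $\tilde\beta-\beta_0=O_p(n^{-1/2})$. The weights on $S$ are thus $O_p(1)$. Let $\beta_0+v$ maximise the criterion in (5) over $\mathbb R^S$. By Lemma A2 with $B=S$ and Lemma A1, this estimator satisfies (ii) and (iii). Being consistent, it also satisfies (i).

It remains to show that it solves the unrestricted problem. For $j\notin S$, the Cauchy–Schwarz inequality gives

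$$\Big|\frac{\partial l_A^M}{\partial\beta_j}(\beta_0+v)\Big|\le|U_j|+\bar H_{jj}^{1/2}(v^{\mathrm T}\bar Hv)^{1/2}=O_p\{(nJ_{jj})^{1/2}\}.\tag{A11}$$

The product of the left side and $|\tilde\beta_j|$ is $O_p(J_{jj}^{1/2})$, and $J_{jj}^{1/2}\le M=o(n\lambda)$. The optimality conditions for (5) therefore hold at $\beta_0+v$ with probability tending to one. Strict concavity gives uniqueness.

Now suppose that $Y(t)\|z(t)\|\le Z$ with $EZ^2<\infty$. Choose $M\to\infty$ with $M=o(n^{1/2})$ and $n\Pr(Z>M)\to0$. Then $l_A^M=l_n$ with probability tending to one, and (A10) holds.

Moreover $I(v)\le E\int(v^{\mathrm T}z)^2dN\le\|v\|^2EZ^2$, so $I$ is a finite matrix. For fixed $K$ we eventually have $V\ge V^K$, while $EV\le I$. Letting $K\to\infty$ in (A6) gives $V\to I$ in $L_1$, and hence $J\to I$. For unit $v$, the martingale isometry gives

$$E[v^{\mathrm T}\{H(\beta_0)/n-V\}v]^2\le M^2I(v)/n\to0.$$

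Thus (A9) holds too. The argument above applies again, now with $J_{jj}^{1/2}=O(1)=o(n\lambda)$ in (A11). ∎

## Appendix 2

### *Proofs of the lower bounds*

In the construction below, one failure occurs among many rare covariate values in convex position. Chardon et al. (2026) use related designs to produce large likelihood ratios in logistic regression. Here a second set of covariate values ensures that the gain in likelihood cannot be collected near $\beta_0$.

*Proof of Theorem 4.* (a) We construct the model.

Let $h_0=1$ and $\beta_0=(1,1,1,1)^{\mathrm T}/2$, and let $e_1,e_2,e_3$ be an orthonormal basis of $\beta_0^\perp$. Each subject belongs to one of the layers $0,1,2,\ldots$. Given the layer and $z$, the failure time is exponential with rate $\exp(\beta_0^{\mathrm T}z)$. In layer 0, $z$ is uniform on the unit ball and censoring occurs at time 1. This layer makes the model identifiable.

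Layer $r\ge1$ has parameters $m=m_r$ and $n=n_r$. Put $t=n^{-1/2}(\log m)^{1/4}$ and $\varrho=(\log m)/t$. For $i=1,\ldots,m$, put

$$u_i=e_1\cos(2\pi i/m)+e_2\sin(2\pi i/m)+e_3,\qquad w_i=u_i-2e_3 .$$

Then $w_i^{\mathrm T}u_i=0$, and $w_j^{\mathrm T}u_i\le\cos(2\pi/m)-1\le-m^{-2}$ for $j\ne i$. The layer has $2m$ types, each of probability $1/n$ and each censored at time $1/m$:

$$\text{type }F_i:\ z=\varrho(e_3+m^2w_i),\qquad\text{type }G_i:\ z=\varrho m^2(\log m)w_i .$$

These vectors have length at most $3n^{1/2}m^2(\log m)^2$.

Choose the parameters recursively, with $n_0=1$. Let $B_r\ge1$ bound $\|z\|$ in the layers below $r$. Take $m_r\ge r+2$ with $\log m_r\ge B_r^8$. Then take $n_r\ge m_r^3$ so large that

$$\frac{2m_r}{n_r}\le\frac{2^{-r-1}}{n_{r-1}},\qquad\frac{2m_r}{n_r}\,\varphi\{3n_r^{1/2}m_r^2(\log m_r)^2\}\le2^{-r}.$$

The growth assumption on $\varphi$ makes this possible. Layer 0 receives the remaining probability, which is at least $1/2$. The second inequality gives $E\varphi(\|z\|)<\infty$.

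(b) We describe a sample of size $n=n_r$, as $r\to\infty$.

With probability at least $1-2^{-r}$, no layer above $r$ appears. Let $\mathcal E$ be the event that layer $r$ has at most $3m$ subjects, exactly one of whom is seen to fail, and that for some $i$ the failing subject is the only one of type $F_i$ while type $G_i$ is present.

The counts of failed and censored subjects of each type are within total variation distance $4m^2/n\to0$ of independent Poisson variables. Their means are $\alpha$ and $1-\alpha$, where $\alpha=1-e^{-1/m}$. Hence

$$\Pr(\mathcal E)=m\alpha e^{-2m\alpha}e^{-(1-\alpha)}\{1-e^{-(1-\alpha)}\}+o(1)\to e^{-3}(1-e^{-1})>0.03 .$$

Call the subjects in layers below $r$ *ordinary*, and let $l^\circ$ be their log partial likelihood. Its gradient at $\beta_0$ is $O_p(n^{1/2}B_r)$, and its Hessian has norm at most $nB_r^2$ everywhere. Thus

$$\sup_{\|v\|\le6t}|l^\circ(\beta_0+v)-l^\circ(\beta_0)|=O_p\{(\log m)^{3/4}\}=o_p(\log m).\tag{A12}$$

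Let $R(v,s)$ and $Q(v,s)$ be the sums of $Y(s)\exp\{(\beta_0+v)^{\mathrm T}z\}$ over the ordinary subjects and over layer $r$, respectively. Let $N$ be the number of ordinary failures in $[0,1/m]$. Since $|\beta_0^{\mathrm T}z|\le1$ and $tB_r\to0$, there are absolute constants $c,C>0$ such that, with probability tending to one,

$$cn\le R(v,s)\le Cn\quad(\|v\|\le6t,\ s\le1),\qquad cn/m\le N\le Cn/m .$$

We work on the intersection of these events. Let $z_*$ and $T_*$ be the covariate vector and failure time of the failing subject in layer $r$. Then

$$l_n(\beta_0+v)=l^\circ(\beta_0+v)-\sum_s\log\Big\{1+\frac{Q(v,s)}{R(v,s)}\Big\}+v^{\mathrm T}z_*-\log\{R(v,T_*)+Q(v,T_*)\},\tag{A13}$$

where $s$ runs over the $N$ ordinary failure times in $[0,1/m]$.

(c) We bound the likelihood near $\beta_0$.

Let $\|v\|\le t/2$, and put $\omega=\varrho m^2w_i^{\mathrm T}v$. Then $v^{\mathrm T}z_*\le\frac12\log m+\omega$. A subject of type $G_i$ is at risk throughout $[0,1/m]$, so $Q\ge m^\omega$ there. The sum in (A13) is therefore at least

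$$\psi(\omega)=N\log\{1+m^\omega/(Cn)\}\ge0 .$$

For $\omega\ge2$ and large $r$, we have $\psi'(\omega)\ge(cn/m)\,m^2/(Cn+m^2)\ge1$. Hence $\omega-\psi(\omega)\le2$ for every $\omega$. By (A12) and (A13),

$$\sup_{\|v\|\le t/2}l_n(\beta_0+v)\le l^\circ(\beta_0)-\log n+\{\tfrac12+o_p(1)\}\log m.\tag{A14}$$

(d) We exhibit a better point.

Let $v^*=tu_i-4t\beta_0$, so that $\|v^*\|\le6t$. Then $v^{*\mathrm T}z_*=\log m$, while $v^{*\mathrm T}z\le0$ for every other subject in layer $r$. Thus $Q(v^*,s)\le4m$, and the sum in (A13) is $O(1)$. It follows that

$$l_n(\beta_0+v^*)\ge l^\circ(\beta_0)-\log n+\{1+o_p(1)\}\log m.\tag{A15}$$

Every coordinate of $v^*$ is at most $(2^{1/2}-2)t<-t/2$, and $\beta_0+v^*$ has positive coordinates for large $r$. Hence $P_n(\beta_0+v^*)\le P_n(\beta_0+v)$ whenever $\|v\|\le t/2$. By (A14) and (A15), with probability at least $\Pr(\mathcal E)-o(1)$, no maximiser lies within $t/2$ of $\beta_0$. The theorem follows with $a_r=(\log m_r)^{1/4}/2$. ∎

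*Proof of Proposition 1.* Here $\Delta=z_1-z_2$, so $E(v^{\mathrm T}\Delta)^2=2\|v\|^2$ and $E(v^{\mathrm T}\Delta)^4\le12\|v\|^4$. The Paley–Zygmund inequality gives $\Pr(|v^{\mathrm T}\Delta|\ge\|v\|)\ge1/12$. Since $\|\beta_0\|\le1$, Chebyshev's inequality gives $\Pr(|\beta_0^{\mathrm T}\Delta|>20)\le1/200$. This proves Condition 1 with $\kappa=1/20$.

Fix $q-1$ of the relevant covariates, and let the last range over the other $d-q+1$. Each resulting law of the sample has Kullback–Leibler divergence $n(\cosh b-1)\le nb^2$ from the law in which that last coefficient is zero. By Fano's inequality, the average probability of correct selection is at most $(nb^2+\log2)/\log(d-q+1)$. ∎
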